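# Sharp Tail Conditions and Exact Regret of the Policy Gradient for Multi-Armed Bandits with Unbounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Ouyang (2026) obtain logarithmic regret for the softmax policy gradient with $d$ arms and learning rate $\ell$, assuming exponential moments of order $\ell d$ for all $2d$ reward tails. We determine how far this assumption can be weakened. A regret lower bound shows that order $\ell d$ is needed for the lower tail of the best arm and the upper tails of the other arms. With three or more arms, order $\ell$ is also needed for the lower tails of the suboptimal arms. These orders are sharp, and any remaining tail need only be integrable. The lower bound is tight on the logarithmic scale for Weibull and lognormal tails. For power tails of index $\alpha>1$, the regret over $N$ rounds is asymptotic to an explicit constant times $N/(\log N)^{\alpha-1}$.

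## 1. Introduction

In a multi-armed bandit, a decision maker chooses repeatedly among $d\ge2$ arms with unknown reward distributions. Heavy tails are no obstacle for index policies, since a known bound on a moment of order $1+\varepsilon$ already allows logarithmic regret (Bubeck et al. 2013). The regret theory of the policy gradient has instead been developed mostly for bounded rewards or Brownian noise. We ask which reward tails this algorithm can tolerate.

Let $\xi_1,\dots,\xi_d$ be independent integrable random variables with means $\mu_1>\dots>\mu_d$, and put $\Delta_a=\mu_1-\mu_a$. Given the history $\mathcal F_n$, the algorithm draws an arm $A_n$ from $\pi_n(a)\propto e^{\phi_n(a)}$ and observes a fresh copy $Y_n$ of $\xi_{A_n}$. Starting from $\phi_0=0$, it updates

$$\phi_{n+1}=\phi_n+\ell X_n(e_{A_n}-\pi_n),\qquad X_n=Y_n-B_n. \tag{1}$$

Here $e_a$ is the $a$-th unit vector, and the baseline $B_n$ is $\mathcal F_n$-measurable with $|B_n|\le\beta$. The expected regret is $\mathcal R_N=\mathbb E\sum_{n<N}r_n$, where $r_n=\sum_a\Delta_a\pi_n(a)$. We say that the arms *overlap* if $\mathbb P(\xi_j>\xi_1)>0$ for every $j\ge2$.

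Jia and Ouyang (2026, Theorem 3) prove that $\mathcal R_N\le\frac{d-1}{\ell}\log N+O(1)$ whenever

$$\ell d\,\mathbb E\big[X_n^2e^{\ell d|X_n|}\mid\mathcal F_n,A_n\big]\le\Delta_2 .$$

This condition treats all tails alike. We show that the regret depends on the tails through the following set of pairs $(a,\lambda)$, each standing for the upper tail of $\lambda\xi_a$:

$$\mathcal T=\{(1,-d)\}\ \cup\ \{(j,d):j\ge2\}\ \cup\ \{(j,-1):j\ge2\}, \tag{2}$$

where the last family is omitted when $d=2$. Our results are as follows.

- For overlapping arms and every $\ell$, the regret is at least $cN\,\mathbb P(\ell\lambda\xi_a>(1+\varepsilon)\log N)$ for each $(a,\lambda)\in\mathcal T$ and all large $N$ (Theorem 1).
- Conversely, exponential moments of these tails alone, of exactly these orders, give logarithmic regret under a smallness condition (Theorem 2). This yields a necessary and sufficient condition for some constant learning rate to achieve logarithmic regret (Corollary 1).
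- When that condition fails, we find the asymptotics of $\log(\mathcal R_N/N)$ for Weibull and lognormal tails (Theorem 3). For power tails we find those of $\mathcal R_N$ itself, uniformly over bounded learning rates (Theorem 4).

The third family in (2) is perhaps unexpected. Rare large *losses* on a *bad* arm make the regret nearly linear when $d\ge3$, although they are harmless when $d=2$.

The closest lower bounds concern light noise and learning rates that are too large. Baudry et al. (2025) show that $\ell$ must scale like $1/d$ to avoid polynomial regret. Lattimore (2026a) shows, in the diffusion model, that eliminating bad arms can amplify an accidental lead of the second-best arm. A one-step form of that amplification underlies our third family. For bounded rewards, Mei et al. (2024) prove almost sure convergence at every learning rate, and Robertson et al. (2025) remove their assumption of distinct means. Table 1 compares the regret results.

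**Table 1. Expected regret of the policy gradient.**

| Literature | Rewards | Conclusion |
|---|---|---|
| Baudry et al. (2025) | Bounded | Threshold for two arms; $\ell=O(1/d)$ needed |
| Lattimore (2026a) | Brownian | Upper bound for horizon-dependent $\ell$; lower bound with many arms |
| Lattimore (2026b) | Bounded | Upper bound for horizon-dependent $\ell$ |
| Jia and Ouyang (2026) | Brownian, or two-sided moments of order $\ell d$ | $O(\log N)$ for small $\ell$ |
| **This paper** | Integrable | Necessary and sufficient tail condition, with sharp orders |
| **This paper** | Heavy-tailed | Matching upper and lower asymptotics |

Section 2 presents the results and their proofs, and Section 3 concludes.

## 2. Main Results

Throughout, $0<\ell\le\ell_0$ for an arbitrary fixed $\ell_0$, and

$$L=\log(\ell N)\ge1,\qquad m=L/\ell,\qquad \rho=\min_{a<d}(\mu_a-\mu_{a+1}).$$

We write $\|\cdot\|$ for the maximum norm, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\delta_k=\phi_{k+1}-\phi_k$.

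### 2.1. Which arm is played from a given state

In this subsection $\phi_0$ is any vector with zero sum, a property that (1) preserves. The positive constants $C,c$ may change from line to line and depend only on the reward laws, $\beta$ and $\ell_0$. The estimates are uniform in $\phi_0$ and in the baseline, so they also apply conditionally after a stopping time.

We have $\mathbb E_k\delta_k=\ell J(\pi_k)\mu$, where $J(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$ satisfies

$$v^\top J(\pi)\mu=\sum_{a<b}\pi(a)\pi(b)\,(v(a)-v(b))(\mu_a-\mu_b). \tag{3}$$

Let $M_n=\sum_{k<n}(\delta_k-\mathbb E_k\delta_k)$ and $q_k=\sum_a\pi_k(a)(1-\pi_k(a))\ge1-\max_a\pi_k(a)$. Define

$$F_{ab}(n)=\ell\sum_{k<n}\pi_k(a)\pi_k(b),\qquad U_a(n)=\ell\sum_{k<n}\pi_k(a),\qquad Q(n)=\ell\sum_{k<n}q_k.$$

Then

$$\phi_n(a)=\phi_0(a)+\sum_b(\mu_a-\mu_b)F_{ab}(n)+M_n(a), \tag{4}$$

so the drift of logit $a$ in round $k$ has absolute value at most $\ell\Delta_d\pi_k(a)$. Taking $v=\mu$ in (3) gives

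$$\mu^\top\mathbb E_k\delta_k\ge\tfrac12\rho^2\ell q_k,\qquad\text{hence}\qquad Q(n)\le C\big(\|\phi_n-\phi_0\|+\|M_n\|\big). \tag{5}$$

Define the *deficit* of arm $a$ at a zero-sum vector $\phi$ by

$$D_a(\phi)=\sum_b(\phi(b)-\phi(a))^+=-d\phi(a)+\sum_b(\phi(a)-\phi(b))^+. \tag{6}$$

It is positively homogeneous and $2d$-Lipschitz, and $\pi_k(a)\ge e^{-D_a(\phi_k)}/d$. The function $D_1$ is a piecewise linear version of the logarithm of the product in the Lyapunov function of Jia and Ouyang (2026). We will show that, over $N$ rounds, the algorithm mostly plays the best arm whose deficit is below $L$.

The first two lemmas are pathwise. They use the fact that very small logits barely move, which is also used by Lattimore (2026a).

**Lemma 1.** *Let $K\ge1$ and $n\le N$, and suppose that $\|M_k\|\le K$ for all $k\le n$. For a suitable constant $C$:*

*(i) $Q(n)\le C(L+K)$.*

*(ii) If $D_a(\phi_0)\ge L+C(K+\log L)$, then $U_a(n)\le1$.*

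*(iii) If $U_b(n)\le1$ for all $b<a$, then $D_a(\phi_n)\le D_a(\phi_0)+CK$.*

*Proof.* (i) Put $K'=K+\Delta_d$ and $g=L+(d+1)K'$. Let $z$ be the largest initial logit such that no initial logit lies in $(z-g,z)$. Then $\max_a\phi_0(a)\le z+dg$. Call arm $a$ *low* if $\phi_0(a)\le z-g$, and *high* otherwise.

Suppose that all low arms have probability at most $e^{-L}$ before round $k\le n$. Since $\ell Ne^{-L}=1$, each low logit has moved by at most $K'$. The sum of the high logits has therefore dropped by at most $dK'$, so $\max_b\phi_k(b)\ge z-dK'$. Thus the low arms have probability at most $e^{-L}$ in round $k$ too. By induction, these bounds hold for all $k\le n$.

A high arm $a$ has probability at most $e^{-L}$ whenever its logit is below $z-dK'-L$. Applying (4) from the last time it was at or above that level gives

$$\phi_n(a)\ge z-dK'-L-2K-(1+\ell_0)\Delta_d.$$

So no logit drops by more than $C(L+K)$. Since the sum is conserved, $\|\phi_n-\phi_0\|\le C(L+K)$, and (5) proves (i).

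(ii) Suppose otherwise, and replace $n$ by the first time that $U_a$ exceeds $1$. Up to time $n$, logit $a$ moves by at most $K_1=K+(1+\ell_0)\Delta_d$. If $\phi_0(b)\le\phi_0(a)-2K_1$, induction on $k$ shows that $\pi_k(b)\le\pi_k(a)$ and that logit $b$ also moves by at most $K_1$. The second expression in (6) then gives

$$D_a(\phi_k)\ge D_a(\phi_0)-3dK_1,\qquad k\le n.$$

Let $\bar Q\ge1$ be the bound in (i). Rounds with $\pi_k(a)<q_k/(2\bar Q)$ contribute at most $1/2$ to $U_a(n)$. In any other round, every arm except a most likely one has probability at most $q_k\le2\bar Q\pi_k(a)$. Hence

$$D_a(\phi_k)\le\log(1/\pi_k(a))+d\log(2\bar Q).$$

If $C$ in (ii) is large enough, the last two displays force $\pi_k(a)\le e^{-L}/2$. These rounds therefore also contribute at most $1/2$, a contradiction.

(iii) Let $\psi_k=\phi_k-M_k$. For $H\ge H_0:=2K+2\ell_0\Delta_d+\log(2d\Delta_d/\rho)$, put

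$$W_k=\sum_{b\ne a}(\psi_k(b)-\psi_k(a)+H)^+.$$

Suppose that $W_{k+1}>0$. For $b\ne a$, let $v(b)$ be the indicator that the $b$-th term of $W_{k+1}$ is positive, and let $v(a)=-\sum_{b\ne a}v(b)\le-1$. By convexity, $W_{k+1}-W_k\le\ell v^\top J(\pi_k)\mu$. Sort the pairs $b<b'$ in (3) into three groups.

- Pairs with $b<a$ contribute at most $d\Delta_d\sum_{b<a}\pi_k(b)$.
- Pairs with $b=a$ contribute at most $-\rho\pi_k(a)\sum_{b'>a}\pi_k(b')$.
- A pair with $b>a$ is positive only if $v(b')=0$, which implies $\pi_k(b')\le\rho\pi_k(a)/(2d\Delta_d)$. These pairs contribute at most $\frac\rho2\pi_k(a)\sum_{b>a}\pi_k(b)$.

Consequently, for every $k<n$,

$$W_{k+1}\le\Big(W_k+\ell d\Delta_d\sum_{b<a}\pi_k(b)-\frac{\ell\rho}2\pi_k(a)\sum_{b>a}\pi_k(b)\Big)^+. \tag{7}$$

With $H=H_0$ we obtain $D_a(\phi_n)\le W_n\le D_a(\phi_0)+dH_0+d^2\Delta_d$. ∎

From the uniform initialization, the logits follow a ray. Put

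$$u=(d-1,-1,\dots,-1)^\top,\qquad y_n=\tfrac1d\log(1+\ell n).$$

We also use the following form of the regret decomposition of Baudry et al. (2025):

$$\ell\sum_{k<n}r_k=\sum_{j\ge2}\Delta_jF_{1j}(n)+\ell\sum_{k<n}(1-\pi_k(1))r_k. \tag{8}$$

**Lemma 2.** *Under the hypothesis of Lemma 1, let $\phi_0=0$. Then for all $j\ge2$ and all $i\notin\{1,j\}$,*

$$\|\phi_n-y_nu\|\le CK,\qquad|\Delta_jF_{1j}(n)-y_n|\le CK,\qquad F_{ij}(n)\le CK,$$

$$-CK\le\ell\sum_{k<n}r_k-(d-1)y_n\le e^{CK}.$$

*Proof.* Let $G(k)=\sum_{j\ge2}F_{1j}(k)$. For $a=1$, (7) gives $W_k\le((d-1)H-\rho G(k)/2)^+$ for every $H\ge H_0$. If $\rho G(k)/(2d)\ge H_0$, take this number as $H$ to get $W_k=0$. Otherwise $G(k)\le CK$, and we use Lemma 1(iii). In both cases,

$$\phi_k(j)-\phi_k(1)\le CK-cG(k),\qquad k\le n,\ j\ge2. \tag{9}$$

Now $\ell(1-\pi_k(1))^2=\frac{1-\pi_k(1)}{\pi_k(1)}\,(G(k+1)-G(k))$, and the increments of $G$ are at most $\ell_0$. Comparison with an integral yields

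$$\ell\sum_{s\le k<n}(1-\pi_k(1))^2\le e^{CK-cG(s)},\qquad s\le n. \tag{10}$$

Let $s$ be the first time the right side is at most $1$, or $s=n$ if there is no such time. Then $G(s)=O(K)$. By (4), (9) and the zero sum, $\|\phi_s\|=O(K)$, so $Q(s)=O(K)$ by (5). Together with (10), this gives $F_{ij}(n)=O(K)$.

Put $x_k(j)=\Delta_jF_{1j}(k)$. By (4), $\phi_k(j)=-x_k(j)+O(K)$ for $k\le n$. Whenever $x_k(j)-x_k(i)$ exceeds a large multiple of $K$, we have $\Delta_j\pi_k(j)\le\Delta_i\pi_k(i)$, so this difference does not increase in round $k$. Its increments are bounded, and therefore $|x_k(j)-x_k(i)|=O(K)$.

With $x_k=x_k(2)\ge0$, it follows that $\phi_k=x_ku+O(K)$ and $x_{k+1}-x_k=\ell e^{-dx_k+O(K)}$. Since also $x_{k+1}-x_k\le\ell_0\Delta_2$, we get $e^{dx_{k+1}}-e^{dx_k}=\ell e^{O(K)}$. Summing gives $x_n=y_n+O(K)$. The regret estimate follows from (8) and from (10) with $s=0$. ∎

We next bound the noise using only first moments. Let $M^*=\max_{k\le N}\|M_k\|$ and

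$$\zeta=\beta+\sum_a|\xi_a|,\qquad\omega(z)=\mathbb E[\zeta\min(\zeta/z,1)].$$

By dominated convergence, $\omega(z)\to0$ as $z\to\infty$.

**Lemma 3.** *As $L\to\infty$, uniformly in $\ell\le\ell_0$, $\phi_0$ and the baseline, $\mathbb EQ(N)=O(L)$ and $\mathbb EM^*=o(L)$. For large $L$ and all $t>0$,*

$$\mathbb P(M^*>t)\le CL\,\omega(t/\ell)/t.$$

*Proof.* We have $\|\delta_k\|=\ell|X_k|(1-\pi_k(A_k))$. The increasing function $f(x)=\min(x^2,tx)$ satisfies $f(wx)\le wf(x)$ for $w\in[0,1]$. Hence

$$\mathbb E_k\min(\|\delta_k\|^2,t\|\delta_k\|)\le\ell q_k\,t\,\omega(t/\ell). \tag{11}$$

Write $M=M'+M''$, where $M'$ is the compensated sum of the increments of norm at most $t$. Doob's inequality and the triangle inequality give, respectively,

$$\mathbb E\max_{k\le N}\|M'_k\|^2\le4dt\,\omega(t/\ell)\,\mathbb EQ(N),\qquad\mathbb E\max_{k\le N}\|M''_k\|\le2\omega(t/\ell)\,\mathbb EQ(N).$$

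Taking $t=L$ yields $\mathbb EM^*\le C\sqrt{\omega(m)}\,(L+\mathbb EQ(N))$. Lemma 1(i) yields $\mathbb EQ(N)\le C(L+\mathbb EM^*)$. Since $Q(N)\le\ell N$ is bounded and $m\ge L/\ell_0\to\infty$, these two inequalities prove the first assertion. The second follows from the last display and Markov's inequality. ∎

**Lemma 4.** *Fix $\varepsilon\in(0,1)$. As $L\to\infty$, with the same uniformity:*

*(i) If $D_a(\phi_0)\ge(1+\varepsilon)L$, then $\mathbb E\sum_{n<N}\pi_n(a)=o(N)$.*

*(ii) If $D_b(\phi_0)\ge(1+\varepsilon)L$ for all $b<a$, and $D_a(\phi_0)\le(1-\varepsilon)L$, then $\mathbb E\sum_{n<N}(1-\pi_n(a))=o(N)$.*

*Proof.* Take $K=\varepsilon L/(2C)$, with $C$ from Lemma 1. By Lemma 3, the event $\{M^*\le K\}$ has probability $1-o(1)$, so we may work on it. In case (i), Lemma 1(ii) gives $\sum_{n<N}\pi_n(a)\le1/\ell=Ne^{-L}$.

In case (ii), Lemma 1(ii) and (iii) give $\pi_n(a)\ge e^{-(1-\varepsilon/2)L}/d$ for all $n\le N$. Therefore

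$$\sum_{n<N}(1-\pi_n(a))\le de^{(1-\varepsilon/2)L}Q(N)/\ell\le CLNe^{-\varepsilon L/2}.\qquad∎$$

### 2.2. Regret lower bound under arbitrary constant learning rate

From now on, $\phi_0=0$.

**Theorem 1.** *Suppose that the arms overlap. For every $\ell>0$ and $\varepsilon>0$, there is $c>0$ such that, for all sufficiently large $N$,*

$$\mathcal R_N\ge cN\sum_{(a,\lambda)\in\mathcal T}\mathbb P\big(\ell\lambda\xi_a>(1+\varepsilon)\log N\big).$$

*Overlap is needed only for the terms with $\lambda=-1$.*

*Proof.* We may assume $\varepsilon<1$. Fix $(a,\lambda)\in\mathcal T$ with $\lambda\xi_a$ unbounded above, since otherwise its term eventually vanishes. Let $s$ be the sign of $\lambda$. We claim that, for every $\theta<1$, there is a deterministic $n$ such that

$$D_1\big(s(e_a-\pi_n)\big)\ge\theta|\lambda|\quad\text{with positive probability.} \tag{12}$$

*The pair $(j,d)$.* By (6), $D_1(e_j-\pi)\ge d\pi(1)$. By Lemma 4(ii) for arm 1, we have $\pi_n(1)\ge\theta$ with positive probability for some $n$.

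*The pair $(1,-d)$.* By (6), $D_1(\pi-e_1)\ge d(1-\pi(1))$. Drawing arm 1 in round $0$ with a sufficiently negative reward gives $1-\pi_1(1)\ge\theta$.

*The pair $(j,-1)$, with $d\ge3$.* Here

$$D_1(\pi-e_j)\ge\sum_{i\notin\{1,j\}}(\pi(i)-\pi(1))=1-\pi(j)-(d-1)\pi(1).$$

Choose $i\notin\{1,j\}$. By overlap, every real $b$ satisfies $\mathbb P(\xi_i>b)>0$ or $\mathbb P(\xi_1<b)>0$. Taking $b=B_0$ shows that $\pi_1(i)>\pi_1(1)$ with positive probability. On that event, draw arm $j$ in round $1$ and let its reward tend to $-\infty$. Both $\phi_2(i)-\phi_2(1)$ and $\phi_2(i)-\phi_2(j)$ tend to infinity, so $\pi_2(1)$ and $\pi_2(j)$ tend to zero. This proves (12).

Choose $\theta$ with $\theta(1+\varepsilon)>1+\varepsilon/2$. For some $H$, the event in (12) still has positive probability after intersection with $\{\|\phi_n\|\le H\}$. On this intersection, $\pi_n(a)\ge e^{-2H}/d$. If in addition $A_n=a$ and $\ell\lambda Y_n>(1+\varepsilon)\log N$, then for large $N$,

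$$D_1(\phi_{n+1})\ge\theta\big((1+\varepsilon)\log N-\ell d\beta\big)-2dH\ge(1+\varepsilon/2)L.$$

By Lemma 4(i), the conditional expected regret of the remaining rounds is at least $(\Delta_2-o(1))N$. Neither $n$ nor $H$ depends on $N$, and $\mathcal T$ is finite, so the theorem follows. ∎

### 2.3. Logarithmic regret under one-sided exponential moments

For $S\subseteq\{2,\dots,d\}$, let $v^S=\sum_{i\in S}(e_i-e_1)$, so that $D_1(\phi)=\max_S(v^S)^\top\phi$. For any probability vector $\pi$, the number $v^S(a)-\pi^\top v^S$ lies in $[-d,0]$ if $a=1$ and in $[-1,d]$ if $a\ge2$. It is nonnegative if $a=d=2$. Thus, in every case,

$$v^S(a)-\pi^\top v^S=w\lambda\quad\text{for some }w\in[0,1]\text{ and some }\lambda\text{ with }(a,\lambda)\in\mathcal T. \tag{13}$$

This lets us apply the Lyapunov function of Jia and Ouyang (2026) using only the tails in Theorem 1. Put $\Psi(z)=e^z-1-z$ and

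$$\Gamma(\ell)=\max_{(a,\lambda)\in\mathcal T}\ \max_{b=\pm\beta}\ \frac{\mathbb E\,\Psi(\ell\lambda(\xi_a-b))}{\ell|\lambda|}.$$

By convexity, $\Gamma$ is nondecreasing in $\ell$, and it is unchanged if $b$ ranges over $[-\beta,\beta]$.

**Theorem 2.** *If $2\Gamma(\ell)<\Delta_2$, then $\mathcal R_N\sim\frac{d-1}{d\ell}\log N$.*

*Proof.* Let $h_S(\phi)=\exp((v^S)^\top\phi)$, and abbreviate $v=v^S$ and $\pi=\pi_n$. We use (13), the inequality $\Psi(wz)\le w\Psi(z)$ for $w\in[0,1]$, and

$$\sum_a\pi(a)|v(a)-\pi^\top v|\le2\sum_{a<b}\pi(a)\pi(b)|v(a)-v(b)|.$$

Together with (3), these give

$$\frac{\mathbb E_nh_S(\phi_{n+1})}{h_S(\phi_n)}-1\le\ell\sum_{a<b}\pi(a)\pi(b)\Big[(v(a)-v(b))(\mu_a-\mu_b)+2\Gamma(\ell)|v(a)-v(b)|\Big].$$

With $c_0=\Delta_2-2\Gamma(\ell)$ and $c_1=\Delta_d+2\Gamma(\ell)$, the right side is at most

$$\ell\sum_{i\in S}\pi(i)\Big[-(|S|+1)c_0\pi(1)+c_1\sum_{j\notin S\cup\{1\}}\pi(j)\Big].$$

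The cancellation that follows is due to Jia and Ouyang. Let $V=\sum_{S\ne\varnothing}(c_1/c_0)^{|S|-1}h_S$. Since $h_S\pi(j)=h_{S\cup\{j\}}\pi(1)$, we can collect the terms $h_S\pi(1)\pi(i)$ with $i\in S$. Each has coefficient

$$\ell c_0(c_1/c_0)^{|S|-1}\big[(|S|-1)-(|S|+1)\big]<0.$$

Keeping only singletons gives $\mathbb E_nV(\phi_{n+1})\le V(\phi_n)-2\ell c_0\sum_{i\ge2}\pi_n(i)^2$. Hence $\mathbb E\sum_{n\ge0}(1-\pi_n(1))^2<\infty$, and the last term of (8) has bounded expectation.

Finally, Lemma 2 with $K=1+M^*$ and Lemma 3 give $\Delta_j\mathbb EF_{1j}(N)=y_N+o(L)$. Substituting in (8) completes the proof. ∎

**Corollary 1.** *For overlapping arms, the following are equivalent:*

*(a) For each $(a,\lambda)\in\mathcal T$, there is $t>0$ with $\mathbb Ee^{t\lambda\xi_a}<\infty$.*

*(b) $\mathcal R_N=O(\log N)$ for every sufficiently small $\ell$.*

*(c) $\mathcal R_N=O(N^{1-\varepsilon})$ for some $\ell>0$ and some $\varepsilon>0$.*

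*Moreover, logarithmic regret at a given $\ell$ forces the moments in (a) to be finite for every $t\in(0,\ell)$.*

*Proof.* Under (a), $\Gamma(\ell)$ is finite for small $\ell$ because $\Psi(z)\le e^z+|z|$. Since $\Psi(\ell z)/\ell\downarrow0$ as $\ell\downarrow0$, dominated convergence gives $\Gamma(\ell)\to0$. Theorem 2 then gives (b), which implies (c).

If $\mathcal R_N=O(N^{1-\theta})$, Theorem 1 gives $\mathbb P(\lambda\xi_a>z)=O(e^{-\theta\ell z/(1+\varepsilon)})$ for every $\varepsilon>0$. This proves that (c) implies (a). Letting $\theta\uparrow1$ proves the last assertion. ∎

**Example 1 (each order is sharp).** Fix $(a,\lambda)\in\mathcal T$. Start with nondegenerate Gaussian arms and zero baseline, and choose $\ell_*$ with $2\Gamma(\ell_*)<\Delta_2$. Let $\mathbb P(Z>z)=e^{-z}(1+z)^{-2}$ for $z\ge0$, so that $\mathbb Ee^Z=2$. With a small probability, replace the reward of arm $a$ by $Z/(\ell_*\lambda)$. If that probability is small enough, the means remain ordered and $2\Gamma(\ell_*)<\Delta_2$ still holds. Theorems 1 and 2 give

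$$\mathcal R_N\sim\frac{d-1}{d\ell}\log N\quad(\ell\le\ell_*),\qquad\mathcal R_N\ge N^{1-\ell_*/\ell-o(1)}\quad(\ell>\ell_*).$$

In this instance, the regret is logarithmic exactly when $\mathbb Ee^{\ell\lambda\xi_a}$ is finite. Thus none of the weights in (2) can be changed.

### 2.4. Tightness under Weibull and lognormal tails

**Theorem 3.** *Suppose that the arms overlap and that, as $z\to\infty$,*

$$\log\sum_{(a,\lambda)\in\mathcal T}\mathbb P(\lambda\xi_a>z)\sim-\Lambda(z),$$

*where $\Lambda:[0,\infty)\to[0,\infty)$ is increasing and concave, $\Lambda(z)/z\to0$, and $\Lambda(z)/\log z\to\infty$. Then for every fixed $\ell>0$,*

$$\mathcal R_N=N\exp\big\{-(1+o(1))\,\Lambda(\ell^{-1}\log N)\big\}.$$

*Proof.* Concavity gives $\Lambda((1+\varepsilon)z)\le(1+\varepsilon)\Lambda(z)$. Hence Theorem 1 supplies the lower bound, and $\Lambda(m)\sim\Lambda(\ell^{-1}\log N)$. For the upper bound we use a truncated exponential estimate in the manner of Fuk and Nagaev (1971). Fix $\varepsilon\in(0,1/5)$. Constants may now depend on $\varepsilon$ and $\ell$.

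Let $Z_k=\max\{(\lambda X_k)^+:(A_k,\lambda)\in\mathcal T\}$. By (13), $D_1(\delta_k)\le\ell Z_k$. If $Z_k>0$, then $|X_k|\le Z_k$. If $Z_k=0$, the update raises logit 1 by $\|\delta_k\|$ and raises no other logit, so $\mu^\top\delta_k\ge0$.

Put $\bar Z_a=d\beta+\max\{(\lambda\xi_a)^+:(a,\lambda)\in\mathcal T\}$, which bounds $Z_k$ when $A_k=a$ and $Y_k=\xi_a$. The tail assumption, the integrability of $\xi_a$, and $\Lambda(z)/\log z\to\infty$ imply

$$\mathbb E\big[(|\xi_a|+\beta)\,e^{(1-2\varepsilon)\Lambda(\bar Z_a)}\big]<\infty. \tag{14}$$

*Step 1: a supermartingale.* Choose $\eta>0$ with $\eta\Delta_d\le\varepsilon$ and $8d\eta\sum_a|\mu_a|\le\varepsilon$. Let $g$ vanish on $(-\infty,-2H]$, with $g'$ rising linearly from $0$ to $1$ on $[-2H,-H]$ and equal to $1$ thereafter. Then $g(z)\ge z^+$. Put

$$\Xi_k=\sum_{j\ge2}g(\phi_k(j)-\phi_k(1))-\eta\mu^\top\phi_k,\qquad\vartheta_k=\Xi_{k+1}-\Xi_k.$$

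The observations above give $\vartheta_k\le(1+\varepsilon)\ell Z_k$, and clearly $|\vartheta_k|\le C\|\delta_k\|$.

Apply (3) to the gradient of the sum in $\Xi_k$. Pairs containing arm 1 are nonpositive. Any other pair vanishes unless one of its arms has probability at most $e^{-H}\pi_k(1)$. The Taylor remainder is at most $C\min(\|\delta_k\|^2/H,\|\delta_k\|)$. By (5) and (11), for a sufficiently large fixed $H$,

$$\mathbb E_k\vartheta_k\le\ell q_k\big[Ce^{-H}+C\omega(H/\ell)-\eta\rho^2/2\big]\le-\ell q_k\eta\rho^2/4.$$

Let $\gamma=(1-3\varepsilon)\Lambda(m)/L$, which tends to zero. Since $\Psi(z)\le z(e^z-1)$,

$$e^{\gamma(\vartheta_k\wedge L)}\le1+\gamma\vartheta_k+\gamma|\vartheta_k|\,\big|e^{\gamma(\vartheta_k\wedge L)}-1\big|.$$

The last factor is at most $e^{C\gamma|X_k|}-1$. It is also at most $e^{(1-2\varepsilon)\Lambda(Z_k)}$, because $\Lambda(m)\min(z,m)/m\le\Lambda(z)$. By (14) and dominated convergence, the last term has conditional expectation $o(\gamma)q_k$, uniformly in the state and baseline. Hence, for large $N$, the process $e^{\gamma\tilde\Xi_k}$ is a supermartingale, where $\tilde\Xi_k=\Xi_0+\sum_{i<k}(\vartheta_i\wedge L)$. The maximal inequality gives

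$$\mathbb P\Big(\sup_k\tilde\Xi_k\ge(1-2\varepsilon)L\Big)\le2e^{-(1-5\varepsilon)\Lambda(m)}. \tag{15}$$

*Step 2: two more exceptional events.* Since $\mathbb E_k|\delta_k(a)|\le C\ell\pi_k(a)$, Markov's inequality shows that

$$\sum_{k<N}\sum_a|\delta_k(a)|\,\mathbf 1\{\pi_k(a)\le e^{-2L}\}\le1 \tag{16}$$

except with probability $Ce^{-L}$. By Lemma 3 and (14), the probability that some $k<N$ has both $Z_k>0$ and $\|\delta_k\|>5L$ is at most

$$\frac1{5L}\,\mathbb E\sum_{k<N}\|\delta_k\|\mathbf 1\{Z_k>m\}\le Ce^{-(1-2\varepsilon)\Lambda(m)}.$$

*Step 3: the deficit stays small.* Exclude these two events and the event in (15). Suppose that $D_1(\phi_n)>(1-\varepsilon)L$ for a first $n\le N$.

If $\|\delta_k\|>5L$ for some $k<n$, then $Z_k=0$, so logit 1 exceeds all others by $4L$ at time $k+1$. By (16), its lead stays at least $4L-2$ up to time $N$, contradicting the choice of $n$. Thus all increments before $n$ have norm at most $5L$.

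A logit below $-2L$ has probability at most $e^{-2L}$. By (16), all logits therefore stay at least $-7L-1$ up to time $n$, and $\|\phi_k\|\le8dL$ for $k\le n$. It follows that $\Xi_k\ge-\varepsilon L$ for $k\le n$ and $\Xi_n\ge(1-2\varepsilon)L$. At the first $k$ with $\Xi_k\ge(1-2\varepsilon)L$, only the last increment can have been truncated. Hence $\tilde\Xi_k=\min(\Xi_k,\Xi_{k-1}+L)\ge(1-2\varepsilon)L$, which we excluded.

Outside the three events we therefore have $\pi_n(1)\ge e^{-(1-\varepsilon)L}/d$ for all $n\le N$, and so $\sum_{n<N}r_n\le CNe^{-\varepsilon L}Q(N)$. By Lemma 3,

$$\mathcal R_N\le CN\big(Le^{-\varepsilon L}+e^{-(1-5\varepsilon)\Lambda(m)}\big).$$

Since $\Lambda(m)=o(L)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

For example, let all tails be Gaussian, except that $\mathbb P(\xi_d<-z)=e^{-\sqrt z}$ for large $z$. With two arms, the regret is logarithmic for small $\ell$. With three or more, it is $N\exp\{-(1+o(1))\sqrt{\ell^{-1}\log N}\}$ for every $\ell$.

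### 2.5. Exact regret under power tails

**Theorem 4.** *Let $\alpha>1$. Suppose that $\mathbb P(|\xi_a|>z)=O(z^{-\alpha})$ for all $a$, and that $z^\alpha\mathbb P(\xi_j>z)\to\theta_j$ for $j\ge2$, where the $\theta_j$ are not all zero. Then as $\ell N\to\infty$, uniformly in $\ell\le\ell_0$,*

$$\mathcal R_N=(1+o(1))\Big(\frac{d-1}{d}\,m+\kappa Nm^{1-\alpha}\Big),\qquad m=\frac{\log(\ell N)}\ell,$$

*where*

$$\kappa=\sum_{j=2}^d\theta_j\left[\frac1d+\frac{\Delta_2}{\Delta_j}\left(\frac{d^{\alpha-1}-1}{(d-1)(\alpha-1)}-\frac1d\right)\right]>0.$$

*In particular, $\mathcal R_N\sim\kappa\ell^{\alpha-1}N/(\log N)^{\alpha-1}$ for every fixed $\ell$.*

The proof follows the single-big-jump principle for heavy-tailed random walks (cf. Veraverbeke 1977). Lemma 2 locates the state before the jump, and Lemma 4 determines the cost of the jump.

*Proof.* Put $p=m^{1-\alpha}$.

*Step 1: large noise requires a large increment.* For $t\ge t_0:=\max(1,\ell_0\Delta_d)$, let $\tau_t=\inf\{k:\|\delta_k\|>t\}$. The tail assumption gives

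$$\mathbb P(A_k=a,\ \|\delta_k\|>t\mid\mathcal F_k)\le C\pi_k(a)(1-\pi_k(a))^\alpha(\ell/t)^\alpha. \tag{17}$$

By Lemma 3, $\mathbb P(\tau_t<N)\le CL\ell^{\alpha-1}t^{-\alpha}$. Also $\omega(z)\le Cz^{-\gamma}$, where now $\gamma=\min(1,(\alpha-1)/2)$. Fix an integer $s$ with $s\gamma>\alpha-1$.

We use successive stopping times, as in Hoffmann-Jørgensen (1974). Restart whenever $M$ has moved by more than $t$ since the previous restart. Before $\tau_t$, the increments of $M$ have norm at most $2t$, so each completed stage moves $M$ by at most $3t$. Applying Lemma 3 at each restart gives

$$\mathbb P\Big(\max_{k\le\tau_t\wedge N}\|M_k\|>3st\Big)\le\big(CLt^{-1}(\ell/t)^\gamma\big)^s. \tag{18}$$

With $t=t_0$, these estimates imply

$$\mathbb P(M^*>3st_0)\le CL^{s+\alpha-1}p. \tag{19}$$

Fix $\varepsilon\in(0,1/(10d^2))$. Choose $\eta\in(0,1/(8d))$ so small that $K=3s\eta L$ satisfies $CK\le\varepsilon L$ for the constant in Lemma 2. Below, the constants in $O(\varepsilon)$ do not depend on $\varepsilon$, and $o(\cdot)$ refers to $L\to\infty$ with $\varepsilon$ fixed. Put $\tau=\tau_{\eta L}$, and define the decreasing events

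$$\mathcal G_n=\Big\{\tau\ge n,\ \max_{k\le n}\|M_k\|\le K\Big\}\in\mathcal F_n.$$

We have $\mathbb P(\tau<N)\le C\eta^{-\alpha}p$. By (18), paths with $\max_{k\le\tau\wedge N}\|M_k\|>K$ have probability $o(p)$. They contribute $o(Np)$ to the regret, and we discard them. In particular, $\mathbb P(\mathcal G_N)\to1$.

*Step 2: regret before $\tau\wedge N$.* Apply Lemma 2 with noise bound $3st_0$ when $M^*\le3st_0$, and with noise bound $K$ otherwise. By (19), the expected regret before $\tau\wedge N$ is at most

$$\frac{d-1}dm+\frac C\ell+CL^{s+\alpha-1}p\,\frac{e^{\varepsilon L}}\ell=\frac{d-1}dm+o(m)+o(Np),$$

where we used $1/\ell=m/L=Ne^{-L}$. Applying Lemma 2 on $\mathcal G_N$ gives the lower bound $(\frac{d-1}d-\varepsilon-o(1))m$.

*Step 3: negligible jumps.* The remaining regret equals

$$\sum_{n<N}\mathbb E\Big[\mathbf 1_{\mathcal G_n}\mathbf 1\{\|\delta_n\|>\eta L\}\sum_{n\le k<N}r_k\Big]. \tag{20}$$

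On $\mathcal G_n$, Lemma 2 gives $\|\phi_n-y_nu\|\le\varepsilon L$. If $\|\delta_n\|\le L/(8d)$, then $D_1(\phi_{n+1})\le L/2$, and the conditional future regret is $o(N)$ by Lemma 4(ii). Such jumps contribute $o(Np)$. We may thus replace $\eta L$ in (20) by $L/(8d)$. By (17), the $n$-th term is then at most $CNm^{-\alpha}\mathbb E[\mathbf 1_{\mathcal G_n}q_n]$.

Call $n$ *central* if $2\varepsilon\le y_n/L\le1/d-\varepsilon$. On $\mathcal G_n$, Lemma 2 gives

$$Q(n)=2y_n\sum_{j\ge2}\Delta_j^{-1}+O(\varepsilon L).$$

Since $y_N=L/d+o(1)$, the sum of $\mathbf 1_{\mathcal G_n}q_n$ over noncentral $n<N$ is $O(\varepsilon m)$. These rounds contribute $O(\varepsilon)Np$.

For central $n$, we have $n=o(N)$, and $1-\pi_n(1)\le de^{-2\varepsilon L}$ on $\mathcal G_n$. By (17) and $\alpha>1$, jumps with $A_n=1$ in central rounds contribute $o(Np)$.

*Step 4: the cost of a jump.* Consider a central round on $\mathcal G_n$ with $A_n=j\ge2$. Put $x=Y_n/m$ and $y=y_n/L$. If $|x|\le1/\varepsilon$ and $L$ is large, then $\phi_{n+1}/L$ is within $2\varepsilon$ of

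$$\psi=yu+x(e_j-e_1).$$

Direct calculation gives

$$D_1(\psi)=(2x-dy)^++(d-2)(x-dy)^+.$$

This equals $1$ at $x_*(y)=1/d+(d-1)y\in(dy,1)$, and its slope in $x$ is at least $2$ wherever it is positive. For $x\ge dy$, we also have $D_j(\psi)=0$ and $D_i(\psi)=x$ for $i\notin\{1,j\}$.

Suppose that $x$ is at distance at least $5d\varepsilon$ from both $x_*(y)$ and $1$. Since the deficits are $2d$-Lipschitz, Lemma 4(ii) applies to $\phi_{n+1}$. Up to an error $o(N)$, the conditional future regret is

$$\begin{cases}0,&x<x_*(y),\\ \Delta_2N,&x_*(y)<x<1,\\ \Delta_jN,&x>1.\end{cases}$$

The convergence $m^\alpha\mathbb P(\xi_j>mx)\to\theta_jx^{-\alpha}$ is uniform on $x\ge1/(2d)$. The excluded values of $x$, including $|x|>1/\varepsilon$, therefore have probability $O(\varepsilon)m^{-\alpha}$ for large $L$. Every $x>x_*(y)$ produces an increment larger than $L/(8d)$. Hence, given $\mathcal F_n$, arm $j$ contributes

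$$\mathbf 1_{\mathcal G_n}\pi_n(j)Nm^{-\alpha}\big(f_j(y_n/L)+O(\varepsilon)\big),\qquad f_j(y)=\theta_j\big[\Delta_2(x_*(y)^{-\alpha}-1)+\Delta_j\big].$$

*Step 5: summation.* In central rounds on $\mathcal G_n$, we have $\ell\pi_n(j)=(1+o(1))(F_{1j}(n+1)-F_{1j}(n))$. On $\mathcal G_N$, we have $|\Delta_jF_{1j}(n)-y_n|\le\varepsilon L$ for all $n\le N$. The function $f_j$ is bounded and monotone on $[0,1/d]$, and $y_{n+1}-y_n\le\ell_0$. Summation by parts therefore gives, on $\mathcal G_N$,

$$\sum_{n\text{ central}}\mathbf 1_{\mathcal G_n}\pi_n(j)f_j(y_n/L)=\frac m{\Delta_j}\Big(\int_0^{1/d}f_j(y)\,\mathrm dy+O(\varepsilon)\Big).$$

On every path, $\sum_{n\text{ central}}\mathbf 1_{\mathcal G_n}\pi_n(j)=O(m)$ by Lemma 1(i). Since $\mathbb P(\mathcal G_N)\to1$ and

$$\int_0^{1/d}x_*(y)^{-\alpha}\,\mathrm dy=\frac{d^{\alpha-1}-1}{(d-1)(\alpha-1)}>\frac1d,$$

the sum (20) equals $(\kappa+O(\varepsilon))Np$. Combine this with Step 2 and let $\varepsilon\downarrow0$. ∎

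**Remark 1.** For optimized index policies, large regret typically comes from the best arm underperforming in its first plays (Fan and Glynn 2021). The dominant event in Theorem 4 is different. The best arm is already established, and one outlier of a suboptimal arm displaces it. If $x_*(y)<x<1$, the arm that takes over is arm 2, whichever arm produced the outlier.

## 3. Concluding Remarks

The exponential moment assumption of Jia and Ouyang (2026) can be weakened to the tails in (2), and the orders in (2) cannot be lowered. The results also limit what their diffusion model says about long horizons. Their electronic companion derives that model as a scaling limit under fourth moments. For noise with power tails of index $\alpha>4$, the limit has logarithmic regret at small learning rates. Yet by Theorem 4, each fixed system along the sequence, run without a baseline, has regret of order $N/(\log N)^{\alpha-1}$.

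Our proofs use distinct means and a bounded baseline. They do not cover ties, or the running-average critic, which is unbounded when the rewards are. The smallness condition $2\Gamma(\ell)<\Delta_2$ is sufficient, and we do not claim that it gives the largest admissible learning rate on every instance. Since Lemmas 1 and 2 are pathwise, a natural next step is to carry the argument over to continuous-time rewards driven by Lévy processes.
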